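\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{When Training Loss Proves Stability:\\ A Finite-Size Lyapunov Criterion
for Face-Homogeneous Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network trained to satisfy a drift condition does so only on average
and only on a compact set, while a proof of stability needs the condition
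throughout an unbounded region. We close this gap for Markov chains on
$\Z_+^d$ with bounded jumps and face-homogeneous transitions, a class that
includes Markovian priority queueing networks. Suppose that a non-negative
function vanishing at the origin violates the drift condition and an
$L$-Lipschitz bound by at most $c(L\log L)^{-d}$ on average, under an explicit
sampling measure on a box of radius $CL^{3d+6}$. We prove that the chain then
has a $24L$-Lipschitz Lyapunov function on its whole state space. The constants
depend only on the dimension and the range of the transition rule. Conversely,
if the chain has an $L$-Lipschitz Lyapunov function, then zero loss is
attainable with $2L$ in place of $L$. For fixed dimension and range, the best
Lipschitz constant can therefore be approximated within a constant factor, in
time polynomial in that constant and the input size. We also construct unstable
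chains showing that the radius must be $L^{\Omega(d)}$, and that no sampling
measure permits a threshold of larger order than $L^{-(d-3)}$.
\end{abstract}

\section{Introduction}

Stability of a Markovian queueing model is usually proved through Foster's
criterion. For a chain $X=(X_n:n\geq0)$ with transition matrix $P$ on a
countable set $\Scal$, one looks for a function $V\geq0$ such that
\begin{equation}\label{eq:foster}
(PV)(x)\leq V(x)-1
\end{equation}
at all but finitely many states; see Chapter 11 of \citet{MT}. We call such a
$V$ a \emph{Lyapunov function}. Finding one is often the hard part of the
analysis.

\citet{QBG} propose to leave this search to deep learning. They choose a compact
set and a sampling measure on it, and train a network to make the average
squared residual of the first-transition equation small. The output is not yet a
proof of stability, for two reasons. A small average leaves room for states at
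which \eqref{eq:foster} fails badly. More seriously, stability is a property of
the chain at infinity, where the network has seen no data. Their algorithm for
non-compact spaces simulates each excursion until it comes back, so it is suited
to chains that are already known to come back. Their finite-sample theorem
bounds the mean squared error on the compact set, and they leave the choice of
sampling measure open.

In this paper, we prove that a small training loss on a finite box is itself a
proof of stability. We consider lattice chains on a $d$-dimensional orthant that
have bounded jumps and whose jump law depends only on the coordinates that are
near zero. The loss penalizes violations of \eqref{eq:foster} and of a Lipschitz
bound $L$. Theorem \ref{thm:main} specifies a box, a sampling measure and a
threshold, none of which depends on the transition probabilities. If any
non-negative function vanishing at the origin has loss below the threshold, then
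the chain has a $24L$-Lipschitz Lyapunov function on the whole orthant. For
fixed dimension and range, the radius is $O(L^{3d+6})$ and the threshold is
$L^{-d}$ up to logarithms. The trained function is otherwise arbitrary. It may
be a sigmoid network, which is bounded and so cannot itself be a Lyapunov
function on the orthant.

Theorem \ref{thm:converse} is a converse. If an $L$-Lipschitz Lyapunov function
exists, however large its exceptional set, then the loss with parameter $2L$ can
be driven to zero. Thus, up to a constant factor in $L$, the existence of an
$L$-Lipschitz Lyapunov function is decided inside a box whose radius is
polynomial in $L$. This gives a linear program that approximates the best $L$, a
simulation-based test for a trained network, and a finite-size characterization
of geometric ergodicity for chains whose neighboring states communicate
uniformly.

We also show that both exponents must grow linearly with $d$. When $d\geq6$ is a
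multiple of three, there are unstable chains with an $L$-Lipschitz function that
satisfies \eqref{eq:foster} at every nonzero state of a box of radius
$c_dL^{d/3-1}$ (Theorem \ref{thm:radius}). For $d\geq4$ and every sampling
measure, there is an unstable chain on which a loss of order $L^{-(d-3)}$ is
attained (Theorem \ref{thm:threshold}). Our sampling measure, which is
log-uniform in each coordinate, therefore achieves the best exponent to within
three.

Earlier general methods for these chains examine the behavior at infinity
directly. They use induced chains on the faces \citep{FMM}, fluid limits
\citep{RS,Dai}, or test functions of a prescribed global form \citep{DM}.
Converse theorems such as that of \citet{DW} for reflected Brownian motion start
from stability of the limiting dynamics. Stability of face-homogeneous walks is
undecidable in general \citep{Gam}. In formal verification, a learned
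certificate is checked on a grid when the state space is compact \citep{LZCH},
or symbolically at every state \citep{AGR}. Recent completeness theorems
\citep{AGIR,KMSS} also concern conditions imposed pointwise and globally. We
know of no earlier result that deduces stability for this class of chains from
an average residual on a bounded set, or from a pointwise drift condition on a
box of explicit size.

Our criterion is in the spirit of the finite-size criteria of \citet{DS} for
Gibbs fields and \citet{Sz} for random walks in random environments. The passage
from an average to a pointwise inequality is a self-correction argument in the
sense of \citet{BLR}. Smoothing in directions parallel to a face is familiar
from stratified control problems \citep{BC}. The main new ingredient is
Proposition \ref{prop:rescale}. It dilates a Lipschitz function on the lattice
by a factor of two while almost preserving its one-step drift, including on the
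boundary, where the lattice has no scaling symmetry. The errors are summable
over scales.

The rest of the paper proceeds as follows. Section \ref{sec:model} defines the
model and the loss. Section \ref{sec:criterion} states the criterion and its
converse. Section \ref{sec:complexity} derives the algorithms. Section
\ref{sec:lower} gives the lower bounds, and Section \ref{sec:conclusions}
concludes. The two main theorems are proved in Section \ref{sec:proof}.

\section{Training on a finite box}\label{sec:model}

Write $|x|=\sum_i|x_i|$ and $\norm{x}=\max_i|x_i|$, and let $x\wedge M$ be the
vector with entries $\min(x_i,M)$.

\begin{assumption}[Bounded jumps and face homogeneity]\label{ass:model}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\Scal=\{x\in\Z_+^d:\operatorname{supp}x\in\Sigma\}$, where $\Sigma$ is a
nonempty family of subsets of $\{1,\dots,d\}$ that is closed under taking
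subsets.
\item There is an integer $M\geq1$, the \emph{range}, such that $P(x,x+z)=0$ for
$|z|>M$, and $P(x,x+z)=P(y,y+z)$ for all $z$ whenever $x\wedge M=y\wedge M$.
\end{enumerate}
\end{assumption}

The main case is $\Scal=\Z_+^d$. For example, a uniformized multiclass network
with Poisson arrivals, exponential services, Markovian routing and preemptive
static priorities satisfies the assumption with $M=2$. We allow unions of faces
in (i) because this also brings in policies that compare queue lengths, such as
join-the-shortest-queue and MaxWeight with rational weights.

\begin{proposition}\label{prop:fan}
Consider a chain on $\Z_+^n$ with bounded jumps. Suppose that its jump law
depends on the state only through finitely many integer linear forms, each
truncated to $[-M_0,M_0]$. Then a bi-Lipschitz relabeling of the states makes
the chain satisfy Assumption \ref{ass:model}, with $d$ and $M$ depending only on
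the forms, $M_0$ and the jump bound.
\end{proposition}

\begin{proof}
The zero sets of the forms cut the orthant into rational cones. These can be
refined into a fan in which each cone is generated by part of a basis of $\Z^n$
\citep[Theorem 11.1.9]{CLS}. Let $q_1,\dots,q_d$ be all the generators, and let
$\Sigma$ consist of the index sets of the cones. Each state is uniquely
$\sum_ix_iq_i$ with $x\in\Scal$. The coordinates $x_i$ are continuous and
piecewise linear on the orthant, so the relabeling is bi-Lipschitz and the new
jumps are bounded by some $M_1$.

Take $M>\max(M_0,M_1)$ and suppose that $x_i\geq M$. Each form has one sign on
each cone, so it either vanishes at $q_i$ or is already truncated at $x$. Adding
$q_i$ therefore changes no truncated form. Every successor $y$ of $x$ has
$y_i>0$, so adding $q_i$ to it gives the state labeled $y+e_i$. Hence $x$ and
$x+e_i$ have the same jump law.
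\end{proof}

Put $\Delta v=Pv-v$ and $\partial_iv(x)=v(x+e_i)-v(x)$. Lipschitz constants
refer to $|\cdot|$. Any $x,y\in\Scal$ are joined in $\Scal$ by $|x-y|$ unit
steps through their coordinatewise minimum, so it suffices to check Lipschitz
bounds on unit steps. Let $L^*$ be the least positive integer $L$ for which an
$L$-Lipschitz Lyapunov function exists, with $L^*=\infty$ if there is none.

Fix positive integers $L$ and $r<R$. We train on the box
$K_R=\{x\in\Scal:\norm{x}\leq R\}$, using the sampling measure
\begin{equation}\label{eq:nu}
\nu(x)=\frac1Z\prod_{i=1}^d\frac1{1+x_i},\qquad x\in K_R,
\end{equation}
where $Z$ is the normalizing constant. The violation at $x$ and the loss are
\begin{equation}\label{eq:loss}
f_v(x)=\big(\Delta v(x)+1\big)_+I(\norm{x}\geq r)
+\max_{i:\,x+e_i\in\Scal}\big(|\partial_iv(x)|-L\big)_+,
\qquad l(v)=\sum_x\nu(x)f_v(x).
\end{equation}
Only the values of $v$ on $K_{R+M}$ enter. No condition is imposed at the outer
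boundary.

\section{A finite-size criterion}\label{sec:criterion}

Let $r_0(L)=(6000\,d^3M^2L)^{3d+3}$.

\begin{theorem}[Small loss implies stability]\label{thm:main}
Suppose that Assumption \ref{ass:model} holds. Let $L\geq1$, $r\geq r_0(L)$ and
$R\geq(128\,dML)^3r$ be integers, and put
\begin{equation}\label{eq:eps}
\varepsilon=\frac1{16M}\,(32ML\log R)^{-d}.
\end{equation}
If some $v:\Scal\to[0,\infty)$ with $v(0)=0$ has $l(v)\leq\varepsilon$, then
there is a $24L$-Lipschitz function $V:\Scal\to[0,\infty)$ such that
$\Delta V(x)\leq-1$ for every $x$ with $\norm{x}\geq R$.
\end{theorem}

\begin{theorem}[Converse]\label{thm:converse}
Suppose that Assumption \ref{ass:model} holds and that the chain has an
$L$-Lipschitz Lyapunov function, where $L\geq1$ is an integer. Then there is a
$2L$-Lipschitz $v:\Scal\to[0,\infty)$ with $v(0)=0$ such that
$\Delta v(x)\leq-1$ whenever $\norm{x}\geq r_0(2L)$. In particular, $l(v)=0$ for
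every parameter $L'\geq2L$ and all $R>r\geq r_0(L')$.
\end{theorem}

We call $r=r_0(L)$, $R=(128\,dML)^3r$ the \emph{standard box}. For fixed $d$ and
$M$, it has $R=O(L^{3d+6})$, and $\varepsilon$ is of order $(L\log L)^{-d}$.

\medskip\noindent\textbf{What is required of the network?}
Theorem \ref{thm:main} does not depend on the architecture or on the training
method. If $v$ is $L$-Lipschitz and $A\subseteq K_{r-1}$, the Cauchy--Schwarz
inequality gives
\[
l(v)^2\leq\sum_{x\notin A}\nu(x)\big(v(x)-1-(Pv)(x)\big)^2.
\]
The right side is the residual loss that \citet{QBG} use for the mean hitting
time of $A$. For such $v$, with $v\geq0$ and $v(0)=0$, a value below
$\varepsilon^2$ proves stability. In the other direction, a sigmoid network with
one hidden layer can interpolate any function on a finite set
\citep[Theorem 5.1]{Pin}. By Theorem \ref{thm:converse}, the positive part of a
wide enough network of this kind attains zero loss once $L\geq2L^*$.

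\medskip\noindent\textbf{Why this sampling measure?}
On the orthant, \eqref{eq:nu} gives comparable mass to every combination of
dyadic scales of the coordinates. An instability can live on a face of any
dimension, and the uniform measure almost never sees the low-dimensional faces;
see Section \ref{sec:uniform}.

\medskip
The next result identifies the property that the criterion detects. The link
between bounded increments and geometric ergodicity is classical; see
\citet{ST}.

\begin{corollary}\label{cor:geometric}
Suppose that Assumption \ref{ass:model} holds and that the chain is irreducible
and aperiodic. If the hypothesis of Theorem \ref{thm:main} holds for some $L$,
then the chain is geometrically ergodic. The converse is true if there are $k$
and $p>0$ such that, whenever $x,y\in\Scal$ and $|x-y|=1$, the chain reaches $y$
from $x$ within $k$ steps with probability at least $p$.
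\end{corollary}

\begin{proof}
Take $V$ from Theorem \ref{thm:main} and put $\alpha=(24ML)^{-2}$. Since
$e^t\leq1+t+\frac34t^2$ for $|t|\leq1$, we have
$Pe^{\alpha V}\leq(1-\alpha/4)e^{\alpha V}$ outside a finite set. This implies
geometric ergodicity \citep[Theorem 15.0.1]{MT}.

Conversely, let $T$ be the hitting time of $0$. Geometric ergodicity gives an
$\alpha>0$ for which $h(x)=\E_xe^{\alpha T}$ is finite everywhere
\citep[Chapter 15]{MT}. We have $Ph=e^{-\alpha}h$ off the origin, so
$V=\alpha^{-1}\log h$ satisfies \eqref{eq:foster} there by Jensen's inequality.
If $\norm{x}>kM$ and $|x-y|=1$, then $h(x)\geq p\,h(y)$. Thus $V$ is Lipschitz,
and Theorem \ref{thm:converse} applies.
\end{proof}

\section{Computational and sample complexity}\label{sec:complexity}

Throughout this section, Assumption \ref{ass:model} holds, $d$ and $M$ are
fixed, and the box is standard.

\begin{corollary}\label{cor:lp}
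Given rational transition probabilities and an integer $L$, one can distinguish
$L^*\leq L/2$ from $L^*>24L$ in time polynomial in $L$ and the input size. If
$L^*<\infty$, one can compute $\hat L$ with $L^*/24\leq\hat L\leq2L^*$ in time
polynomial in $L^*$ and the input size.
\end{corollary}

\begin{proof}
The conditions $v\geq0$, $v(0)=0$ and $l(v)=0$ form a linear program of size
$O(R^d)$ in the values of $v$ on $K_{R+M}$. It is feasible if $L\geq2L^*$, and
its feasibility implies $L^*\leq24L$. Let $\hat L$ be the first of
$L=1,2,\dots$ for which it is feasible.
\end{proof}

The box can have $L^{\Theta(d^2)}$ states. A trained network can be validated on
far fewer, using only simulated first transitions (Algorithm \ref{alg:test}).
Here we assume that its Lipschitz bound is known, for instance from the norms of
its weights.

\begin{algorithm}[ht]
\caption{Stability test}\label{alg:test}
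\begin{algorithmic}
\Require $L$-Lipschitz function $v\geq0$ with $v(0)=0$, error probability
$\delta\in(0,1)$
\State $n=\lceil2ML\varepsilon^{-1}\log(2/\delta)\rceil$ and
$m=\lceil2M^2L^2\log(2n/\delta)\rceil$
\For{$t\in\{1,\dots,n\}$}
\State draw $x\sim\nu$ and independent $Y_1,\dots,Y_m\sim P(x,\cdot)$
\State reject if $\norm{x}\geq r$ and $m^{-1}\sum_jv(Y_j)>v(x)-2$
\EndFor
\State accept
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:test}
If $L^*>24L$, and in particular if the chain has no Lyapunov function, then
Algorithm \ref{alg:test} accepts with probability at most $\delta$. If
$\Delta v\leq-3$ on $\{r\leq\norm{x}\leq R\}$, it accepts with probability at
least $1-\delta$, and such an input $v$ exists whenever $L\geq6L^*$. The number
of simulated transitions is $O(L^{d+3})$ up to logarithmic factors in $L$ and
$1/\delta$.
\end{corollary}

\begin{proof}
The increments of $v$ lie in $[-ML,ML]$. By Hoeffding's inequality, each sample
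mean errs by $1$ or more in a given direction with probability at most
$\delta/(2n)$. This proves the acceptance claim. Three times the function of
Theorem \ref{thm:converse}, applied with $L^*$, is a suitable input.

If $L^*>24L$, then $l(v)>\varepsilon$. Since $f_v\leq2ML$, the states with
$\norm{x}\geq r$ and $\Delta v(x)>-1$ have $\nu$-mass greater than
$\varepsilon/(2ML)$. The $n$ draws miss this set with probability at most
$\delta/2$, and the first draw that lands in it passes with probability at most
$\delta/2$.
\end{proof}

\section{Unstable chains with small loss}\label{sec:lower}

All examples in this section have $\Scal=\Z_+^d$, and their jump laws depend
only on which coordinates are zero.

\subsection{Uniform sampling}\label{sec:uniform}

Let the chain remove a job from the first nonempty coordinate among
$2,\dots,d$, and add a job to coordinate $1$ if there is none. It escapes to
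infinity along the first axis. The function $v(x)=x_2+\dots+x_d$ has violation
at most $1$ on that axis and $0$ elsewhere. Its loss under the uniform measure
on $K_R$ is thus at most $R^{-(d-1)}$. With uniform sampling, the threshold must
decay as a power of $R$, whereas \eqref{eq:eps} decays only logarithmically in
$R$.

\subsection{The threshold}

The next example has a growing cycle, as in the network of \citet{RS}. The cycle
crosses a high-dimensional face in a direction that we are free to choose.

\begin{theorem}\label{thm:threshold}
Let $d\geq4$, $L\geq66$ and $r\geq L^2$, and replace $\nu$ in \eqref{eq:loss} by
any probability measure on $\Z_+^d$. There is a chain satisfying Assumption
\ref{ass:model} with $M=3$ such that $|X_n|\to\infty$ almost surely from every
state, and an $L$-Lipschitz $v\geq0$ with $v(0)=0$ such that
$l(v)\leq C_dL^{-(d-3)}$. The constant $C_d$ depends only on $d$.
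\end{theorem}

\begin{proof}
Write a state as $(a,y,b)$ with $y\in\Z_+^{d-2}$, and put $n=|y|$ and $s=a+n$.
Fix a probability vector $\theta\in\R^{d-2}$. From the origin, the chain adds a
job to $a$. Elsewhere it moves as follows.
\begin{enumerate}[label=(\roman*)]
\item If $a>0$ and $b=0$, move a job from $a$ to $y_i$, where $i$ has law
$\theta$.
\item If $a=0$ and $n>0$, remove a job from the first nonempty $y_i$ and add two
jobs to $b$.
\item If $n=0$ and $b>0$, move a job from $b$ to $a$.
\item If $a,n,b>0$, remove a job from $b$.
\end{enumerate}
The chain eventually cycles through (i), (ii) and (iii). During a cycle the
number of jobs never decreases, and over the cycle it doubles.

Let $\eta=66/L$ and define
\[
\Phi=\min\Big(s,\ \frac{|y-n\theta|_2^2}{\eta^2s}+(n-a)_+\Big),\qquad
F=2a+n+3b+6\Phi,\qquad v=2F,
\]
where $|\cdot|_2$ is the Euclidean norm and $\Phi=0$ if $s=0$. Where $\Phi<s$,
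we have $|y-n\theta|_2<\eta s$, so the partial derivatives of the quadratic term
are at most $3/\eta+1$ in absolute value. Hence $\Phi$ is $5/\eta$-Lipschitz and
$v$ is $L$-Lipschitz.

We have $\Phi=n$ when $a=0$, and $\Phi=0$ when $n=0$. So $\Delta F=-1$ in cases
(ii) and (iii), and $\Delta F=-3$ in case (iv). In case (i), $s$ is unchanged
and $2a+n$ decreases by one. If $\Phi=s$, then $\Delta\Phi\leq0$. Otherwise,
since $y-n\theta$ receives a centered increment with second moment at most one,
\[
\Delta\Phi\leq\frac1{\eta^2s}+2I(n\geq a-1).
\]
For $\norm{x}\geq r$ we have $s\geq L^2\geq12/\eta^2$ in case (i). Thus
$f_v\leq24$, and $f_v$ vanishes unless $|y-n\theta|_2<\eta s$ and
$n\geq(s-1)/2\geq s/3$. Its support therefore lies in
\[
E_\theta=\{n>0,\ |y/n-\theta|_2<3\eta\}.
\]
The simplex has dimension $d-3$, so it contains at least $c_d\eta^{-(d-3)}$
points at mutual distance at least $6\eta$, for some $c_d>0$. The corresponding
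sets $E_\theta$ are disjoint. Choose the one with the least $\nu$-mass.
\end{proof}

\subsection{The radius}

The last example consists of nested oscillators. Restarting an inner oscillator
costs the outermost one a few jobs. Restarts become rare only when each
oscillator is larger than the next by a factor of order $L$.

\begin{theorem}\label{thm:radius}
Let $d=3m$ with $m\geq2$. There is $c_d>0$ such that, for all large $L$, there
are a chain satisfying Assumption \ref{ass:model} with $M=d$ and an
$L$-Lipschitz $v\geq0$ with $v(0)=0$ for which
\[
\Delta v(x)\leq-1\quad\text{whenever}\quad0<\norm{x}\leq c_dL^{d/3-1},
\]
and yet $|X_n|\to\infty$ with positive probability from some initial states.
\end{theorem}

\begin{proof}
Put $\lambda_k=12m\cdot13^{m-k}$, $\mu=4\lambda_1$,
$T=\lfloor L/(15\mu)\rfloor\geq1$ and $\delta=1/(12\mu T)$.

\emph{The chain.} Level $k\in\{1,\dots,m\}$ has coordinates $(a_k,b_k,c_k)$ and
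size $s_k=a_k+b_k+c_k$. It is in phase A if $a_k>0=c_k$, in phase B if
$b_k>0=a_k$, and in phase C if $c_k>0=b_k$. Otherwise it is empty or has three
positive coordinates. Let $j$ be the highest level that is not in phase A, with
$j=0$ if there is none. The chain follows the first rule that applies.
\begin{enumerate}[label=(\roman*)]
\item If $j\geq1$, and either level $j$ has three positive coordinates or a
lower level is nonempty, remove a job from the first positive coordinate of the
lowest nonempty level.
\item If $j\geq1$ and level $j$ is empty, remove a job from $a_m$ (unless
$x=0$), and with probability $1/4$ add a job to $a_j$.
\item Every nonempty level moves one job: from $a$ to $b$ in phase A, from $b$
to $c$ in phase B, and from $c$ to $a$ in phase C. One coin with success
probability $\delta$ is tossed. On success, each of these levels receives an
extra job at the destination.
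\end{enumerate}
Under rule (iii), the nonempty levels are exactly those numbered $\max(j,1)$ and
above.

\emph{The function.} Let $v=(|x|+h)/\delta$, where
\[
h=\delta\sum_{k=1}^m\lambda_k(2b_k+c_k)
+\mu\delta\sum_{k=1}^{m-1}\min(a_{k+1},T^k)\,\min(1,s_k/T^{k-1}).
\]
A unit step changes $h$ by at most
$2\lambda_1\delta+\mu\delta+\mu\delta T\leq1/4$. Hence $v$ has Lipschitz
constant at most $5/(4\delta)\leq L$. We show that
$\Delta(|x|+h)\leq-\delta$ for $0<\norm{x}\leq T^{m-1}$. Under rules (i) and
(ii), this drift is at most $-3/4+5/16<-\delta$.

Consider rule (iii). The drift of $|x|$ is at most $m\delta$. In the first sum
of $h$, a level in phase A contributes at most $3\lambda_k\delta$, and a level
in phase B or C contributes at most $-\lambda_k\delta/2$. In the second sum, the
$k$th term stays at zero if level $k$ is empty. Otherwise level $k+1$ is in
phase A, so $a_{k+1}$ decreases and the term has drift at most
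$\mu\delta^2T\leq\delta$. If $j\geq1$, it follows that
\[
\Delta v\leq2m+3\sum_{k>j}\lambda_k-\lambda_j/2\leq2m-\lambda_j/4\leq-1.
\]
If $j=0$, let $k\leq m-1$ be the largest index with $s_k\geq T^{k-1}$, which
exists because $s_1\geq1$. Then $1\leq a_{k+1}\leq T^k$, by maximality of $k$ or
because $a_m\leq T^{m-1}$. The $k$th term therefore decreases by exactly
$\mu\delta$, and $\Delta v\leq2m+\frac{13}4\lambda_1-\mu\leq-1$.

\emph{Escape.} Let $x(s)$ be the state with $a_m=s$ and all other coordinates
zero, where $s$ is large. Follow the chain from $x(s)$ until level $m$ completes
phases A, B and C, or becomes empty. Call each use of rule (iii) a tick. A phase
at most doubles the size of a level, so there are at most $7s$ ticks. There are
at most $s$ uses of rule (ii). Put $J=\lceil(\log s)^2\rceil$. Outside an event
of probability at most $8s(1-\delta)^J\leq s^{-2}$, any $J$ consecutive ticks
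include a success, and any $J$ consecutive uses of rule (ii) include one that
adds a job. Assume that this is so.

A level $k<m$ is started by rule (ii) with one job. It then takes part in every
tick and loses no jobs until a higher level leaves phase A, at which point rule
(i) empties it. After $t$ ticks of this life it holds at least
$1+\lfloor t/J\rfloor\geq(t+1)/J$ jobs. If it enters phase A at ages $t<t'$,
then $t'+1\geq(1+1/J)(t+1)$. A life lasts at most $s$ ticks, so the level enters
phase A at most $J^2$ times per life. Each level below $m$ is started at most
once during each phase A of the level above it. There are thus at most $mJ^{2m}$
starts, and at most $J(mJ^{2m}+1)$ uses of rule (ii).

The losses of level $m$ are therefore bounded by a power of $\log s$. It takes
part in at least $s/2$ ticks, so it gains at least $\lfloor s/(2J)\rfloor$ jobs.
Hence the chain reaches $x(s')$ for some $s'>s$, and $|X_n|\geq s/2$ on the way.
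Since $\sum_{s\geq s_0}s^{-2}<1$ for large $s_0$, with positive probability this
repeats forever from $x(s_0)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For face-homogeneous lattice chains with bounded jumps, training on a finite box
is a sound way to prove stability, and zero loss is attainable whenever a
Lipschitz Lyapunov function exists. For fixed dimension and range, the radius
and the inverse threshold are polynomial in $L$, with degrees that must grow
linearly in $d$.

Several questions remain. The exponent of the radius lies between $d/3-1$ (for
the dimensions and range of Theorem \ref{thm:radius}) and $3d+6$. Our constants
are far too large for numerical use, and particular families of networks may
admit much smaller boxes. We do not show that gradient descent reaches the
threshold, although linear programming does. Continuous state spaces and
unbounded jumps are not treated, and the criterion cannot certify a stable chain
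with $L^*=\infty$.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:converse}}
\label{sec:proof}

We first introduce a random perturbation of the state that does not change its
jump law. Averaging over it turns a small loss into a pointwise drift condition
on a shell. It also supplies the regularity needed to move that condition to a
shell twice as large, or half as large. We then iterate over scales and join the
resulting functions.

\subsection{Preliminaries: a random perturbation}

Write $D_zv(x)=v(x+z)-v(x)$. Call $z$ \emph{admissible} at $x$ if $|z|\leq M$
and $x+z\in\Scal$, and let $N(x)$ be the set of such states $x+z$. Write
$x\approx y$ if $x\wedge2M=y\wedge2M$. If $x\in\Scal$ and $y\approx x$, then
$y\in\Scal$, and the two states have the same jump law and the same admissible
vectors.

Fix $\eta\in(0,1)$. Let $U_i,U_i'$ be independent and uniform on $[0,1)$, and
define
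\[
g_i(t)=t-\lfloor\eta U_i(t-2M)_++U_i'\rfloor,\qquad
g(x)=(g_1(x_1),\dots,g_d(x_d)).
\]
Then
\begin{equation}\label{eq:g1}
g(x)\approx x,\qquad(1-\eta)t-1\leq g_i(t)\leq t.
\end{equation}
The increment $g_i(t+1)-g_i(t)$ is $0$ or $1$. It is $0$ with probability at
most $\eta$, because $\E\lfloor c+U_i'\rfloor=c$ for every real $c$. Hence
\begin{equation}\label{eq:g2}
|g(x)-g(y)|\leq|x-y|,\qquad\E|g(x+z)-g(x)-z|\leq\eta|z|.
\end{equation}
For $t>2M$, put $h=\eta(t-2M)$ and $p_t(s)=\Pb(g_i(t)=s)$. Then
\begin{equation}\label{eq:g3}
p_t(s)\leq\frac1h,\qquad\sum_s|p_t(s)-p_t(s-1)|\leq\frac2h,\qquad
\sum_s|p_{t+1}(s)-p_t(s)|\leq\frac2h.
\end{equation}
To see this, note that $g_i(t)$, $g_i(t)+1$ and $g_i(t+1)$ have the form
$\lceil\xi-U_i'\rceil$, where $\xi$ is independent of $U_i'$ and uniform on
$[t-h,t]$, $[t+1-h,t+1]$ and $[t+1-h-\eta,t+1]$, respectively. The first density
is bounded by $1/h$ and is within $2/h$ of the other two in $L^1$.

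\begin{proposition}[Smoothing]\label{prop:smooth}
Let $v$ be $L$-Lipschitz on $\Scal$ and put $u(x)=\E v(g(x))$. Then $u$ is
$L$-Lipschitz, and
\begin{equation}\label{eq:s1}
|D_zu(x)-\E D_zv(g(x))|\leq L\eta|z|\qquad\text{for $z$ admissible at $x$}.
\end{equation}
Moreover, if $x,y\in\Scal$ and $x_i,y_i\geq t\geq4M$, then
\begin{equation}\label{eq:s2}
|\partial_iu(x)-\partial_iu(y)|\leq2L\eta+\frac{4L|x-y|}{\eta t}.
\end{equation}
\end{proposition}

\begin{proof}
The first two claims follow from \eqref{eq:g2}. Put
$H(x)=\E[(\partial_iv)(g(x))]$, so that $|\partial_iu-H|\leq L\eta$. It suffices
to show that a unit step between states whose $i$th coordinates are at least $t$
changes $H$ by at most $4L/(\eta t)$. At such states, $h\geq\eta t/2$ in
\eqref{eq:g3}.

For a step in coordinate $i$, use the third bound of \eqref{eq:g3} and
$|\partial_iv|\leq L$. For a step in coordinate $j\neq i$, condition on all the
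maps other than $g_i$. The change in $H$ is then
$\sum_sp_{x_i}(s)(q(s+1)-q(s))$, where $q(s)$ is a difference of $v$ between two
states at distance at most one, both with $i$th coordinate $s$. Since
$|q|\leq L$, summation by parts and the second bound of \eqref{eq:g3} finish the
proof.
\end{proof}

\subsection{Self-correction and rescaling}

\begin{proposition}[Self-correction]\label{prop:correct}
Under the hypotheses of Theorem \ref{thm:main}, there is an
$(L+\frac1{16})$-Lipschitz function $v_0:\Scal\to[0,\infty)$ with $v_0(0)=0$ and
$\Delta v_0\leq-3/4$ on $\{2r\leq\norm{x}\leq R/2\}$.
\end{proposition}

\begin{proof}
Take $\eta=1/(8ML)$ and $u(x)=\E v(g(x))$. Let $f=f_v$ on $K_R$ and $f=0$
elsewhere on $\Z^d$. If $|k|\leq M$, the variable $g_i(t)+k$ only takes values
$s$ with $1+s\leq(t-2M)_++3M+1$. By \eqref{eq:g3},
\[
(1+s)\,\Pb(g_i(t)+k=s)\leq\eta^{-1}+3M+1\leq2/\eta .
\]
Also $Z\leq(2\log R)^d$. So for every random vector $Y$ with coordinates
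$Y_i=g_i(t_i)+k_i$, where $t_i$ and $|k_i|\leq M$ are deterministic,
\begin{equation}\label{eq:beta}
\E f(Y)\leq(2/\eta)^dZ\,l(v)\leq(32ML\log R)^d\varepsilon=\frac1{16M}=:\beta .
\end{equation}

Let $x,x+e_i\in K_R$. Since $g(x+e_i)$ is either $g(x)$ or $g(x)+e_i$, we have
$|\partial_iu(x)|\leq L+\E f(g(x))\leq L+\beta$.

Now let $2r\leq\norm{x}\leq R/2$. By \eqref{eq:g1}, $\norm{g(x)}\geq r$, so
$\E[(\Delta v)(g(x))]\leq-1+\beta$. Fix an admissible $z$. The states $g(x)+z$
and $g(x+z)$ have the same support as $x+z$. Join them by a monotone path that
adjusts the coordinates in order. This path stays in $K_R$. While coordinate $i$
is adjusted, the earlier coordinates equal $g_j(x_j+z_j)$ and the later ones
equal $g_j(x_j)+z_j$. Coordinate $i$ crosses some of the $|z_i|$ unit intervals
between $g_i(x_i)$ and $g_i(x_i)+z_i$. Thus the edges of the path belong to a
list of $|z|$ random edges, each of whose lower endpoints has the form covered
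by \eqref{eq:beta}. Across an edge of the path with lower endpoint $Y$, the
function $v$ changes by at most $L+f(Y)$. By \eqref{eq:g2},
\[
\E|v(g(x+z))-v(g(x)+z)|\leq LM\eta+M\beta .
\]
As $g(x)$ has the jump law of $x$, we obtain
$\Delta u(x)\leq-1+\beta+1/8+M\beta\leq-3/4$. Take $v_0(x)=u(x\wedge R)$.
\end{proof}

The obvious way to dilate $v$ is to take $2v(x/2)$. This fails near a face,
where the drift depends on the exact values of the small coordinates. We instead
rescale only the large coordinates. That works wherever a wide gap separates
them from the small ones, and we interpolate between the different choices of
gap.

\begin{proposition}[Rescaling]\label{prop:rescale}
Let $v$ be $L$-Lipschitz on $\Scal$ with $v(0)=0$. Let
$\lambda\in\{2,\frac12\}$, let $0<\eta\leq1/(6dM)$, and put
\[
Q=600\,d^2\eta^{-3},\qquad\sigma=\sigma(\eta)=MQ^{d+1}.
\]
There is a function $W:\Scal\to\R$ with $W(0)=0$ and the following properties.
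\begin{enumerate}[label=(\alph*)]
\item For each $x\in\Scal$ there is a random state $Y\approx x$ such that
\[
|D_zW(x)-\E D_zv(Y)|\leq6dML\eta\qquad\text{for all $z$ admissible at $x$}.
\]
If $\norm{x}\geq2\sigma$, then
$(1-2\eta)\norm{x}\leq\lambda\norm{Y}\leq\norm{x}$.
\item If $\lambda=2$ and $v\geq0$, then $W\geq0$. If $\lambda=\frac12$, then
$\inf W\geq\frac12\inf v-L\eta\sigma$.
\end{enumerate}
In particular, $W$ is $(L+6dML\eta)$-Lipschitz and
$\Delta W(x)\leq\E[(\Delta v)(Y)]+6dML\eta$.
\end{proposition}

\begin{proof}
Let $u$ be as in Proposition \ref{prop:smooth}. For $I\subseteq\{1,\dots,d\}$,
define states $x^I$ and $\bar x^I$ by
\[
(x^I_i,\bar x^I_i)=
\begin{cases}
(x_i,\ 0),&i\in I,\\
(\lfloor x_i/\lambda\rfloor,\ \lceil x_i/\lambda\rceil),&i\notin I.
\end{cases}
\]
Both lie in $\Scal$. Put $w_I(x)=u(x^I)+(\lambda-1)u(\bar x^I)$. Since $u$ is
$L$-Lipschitz,
\begin{equation}\label{eq:close}
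|w_I(x)-w_\emptyset(x)|\leq2L\sum_{i\in I}x_i .
\end{equation}

\emph{Step 1: states with a gap.} Let $\rho\geq M$ and $s\geq32d\rho/\eta^2$.
Suppose that $x_i\leq\rho$ for $i\in I$ and $x_i\geq s$ for $i\notin I$. Then
$x^I\approx x$, and we claim that
\begin{equation}\label{eq:gap}
|D_zw_I(x)-D_zu(x^I)|\leq3ML\eta\qquad\text{for all $z$ admissible at $x$}.
\end{equation}
Write $y=x+z$. If $\lambda=2$, put $\zeta=\bar y^I-\bar x^I$. Since
$x^I+\bar x^I=x$, we have $y^I+\zeta=x^I+z$, and
\[
D_zw_I(x)-D_zu(x^I)=D_\zeta u(\bar x^I)-D_\zeta u(y^I).
\]
If $\lambda=\frac12$, let $\zeta$ equal $z$ off $I$ and zero on $I$. Then
$y^I=x^I+z+\zeta$ and $\bar y^I=\bar x^I+2\zeta$, so
\[
D_zw_I(x)-D_zu(x^I)=D_\zeta u(x^I+z)-\tfrac12D_\zeta u(\bar x^I)
-\tfrac12D_\zeta u(\bar x^I+\zeta).
\]
In both cases $\zeta$ vanishes on $I$ and $|\zeta|\leq M$. The right side is a
difference $D_\zeta u(p)-D_\zeta u(q)$, or an average of two such differences,
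with $|p-q|\leq d\rho+M\leq2d\rho$. Break $\zeta$ into unit steps. All
coordinates outside $I$ remain at least $s/4\geq4M$ along the way. By
\eqref{eq:s2}, each difference is at most $M(2L\eta+32dL\rho/(\eta s))\leq3ML\eta$
in absolute value. This proves \eqref{eq:gap}.

\emph{Step 2: the interpolation.} Let $x_{(1)}\leq\dots\leq x_{(d)}$ be the
ordered coordinates, with $x_{(d+1)}=\infty$. Let $I_k(x)$ index the $k$
smallest coordinates, with ties broken by index. Put $s_k=MQ^{k+1}$ for
$0\leq k\leq d$, so that $s_d=\sigma$. For $1\leq k\leq d$, put
\[
B_k=8dLs_{k-1},\qquad\rho_k=17ds_{k-1}/\eta .
\]
The choice of $Q$ ensures that $s_k\geq32d\rho_k/\eta^2$.

Let $\psi_k$ be the odd function whose derivative is $1$ on $[0,B_k]$, decreases
linearly to $0$ on $[B_k,2B_k]$, and vanishes afterwards. Then
$|\psi_k|\leq2B_k$, and $\psi_k'$ is $1/B_k$-Lipschitz. Let $\chi_k$ equal $1$
on $[0,2s_{k-1}]$ and then decrease with slope $-\eta/(16ds_{k-1})$ until it
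reaches $0$, where it stays. It vanishes on $[\rho_k-M,\infty)$. Define
$W_0=w_\emptyset$,
\[
W_k(x)=W_{k-1}(x)+\chi_k(x_{(k)})\,\psi_k\big(w_{I_k(x)}(x)-W_{k-1}(x)\big),
\qquad W=W_d .
\]

The value $W_k(x)$ lies between $W_{k-1}(x)$ and $w_{I_k(x)}(x)$. So $W(x)$ is a
convex combination of the values $w_I(x)$. This gives $W(0)=0$ and the first
part of (b). We also have
\begin{equation}\label{eq:Wclose}
|W_{k-1}-w_\emptyset|\leq2\sum_{j<k}B_j\leq B_k/2,\qquad
|W-w_\emptyset|\leq3B_d\leq L\eta\sigma .
\end{equation}
The second part of (b) follows, because $w_\emptyset(x)=\frac12u(2x)$ when
$\lambda=\frac12$.

\emph{Step 3: increments of the interpolation.} We prove the following for
$k=0,\dots,d$. If $x_{(k+1)}\geq s_k$, there is a random set $I$ such that
$x^I\approx x$, $x_i\leq\sigma$ for $i\in I$, and
\begin{equation}\label{eq:induct}
|D_zW_k(x)-\E D_zu(x^I)|\leq(3+2k)ML\eta
\qquad\text{for all $z$ admissible at $x$}.
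\end{equation}
For $k=0$, this is \eqref{eq:gap} with $I=\emptyset$, $\rho=M$ and $s=s_0$. Let
$k\geq1$ and $x_{(k+1)}\geq s_k$.

If $x_{(k)}>\rho_k$, then $W_k=W_{k-1}$ on $N(x)$. Since
$x_{(k)}\geq s_{k-1}$, the induction hypothesis gives the claim.

Now let $x_{(k)}\leq\rho_k$. Because $s_k-\rho_k>2M$, the set $I_k(y)$ is the
same set $J$ for all $y\in N(x)$. Step 1 applies to $J$ with $\rho=\rho_k$ and
$s=s_k$. Put $F=w_J-W_{k-1}$. There are two cases.

Suppose that $x_{(k)}<s_{k-1}$. For $y\in N(x)$ we have $y_{(k)}\leq2s_{k-1}$.
So $\chi_k(y_{(k)})=1$, and \eqref{eq:close} and \eqref{eq:Wclose} give
$|F(y)|\leq4dLs_{k-1}+B_k/2=B_k$. Hence $W_k=w_J$ on $N(x)$, and \eqref{eq:gap}
gives the claim with $I=J$.

Suppose instead that $s_{k-1}\leq x_{(k)}\leq\rho_k$. Both \eqref{eq:gap} and
the induction hypothesis now apply at $x$. As $(3+2d)\eta\leq1$, they imply
$|D_zF(x)|\leq4ML$. Put $\theta=\chi_k(x_{(k)})\psi_k'(F(x))\in[0,1]$, which
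does not depend on $z$. A Taylor expansion of $\psi_k$ and the slope bound on
$\chi_k$ give
\[
\big|D_zW_k(x)-(1-\theta)D_zW_{k-1}(x)-\theta D_zw_J(x)\big|
\leq\frac{(4ML)^2}{2B_k}+\frac{M\eta}{16ds_{k-1}}\cdot2B_k\leq2ML\eta .
\]
Let $I=J$ with probability $\theta$, and otherwise draw $I$ as in the induction
hypothesis. This proves \eqref{eq:induct}.

For $k=d$, the condition on $x$ is vacuous. Take $Y=g(x^I)$, with $g$
independent of $I$. By \eqref{eq:s1} and \eqref{eq:induct}, the error in (a) is
at most $(4+2d)ML\eta\leq6dML\eta$. If $\norm{x}\geq2\sigma$, the largest
coordinate is not in $I$, and those in $I$ are at most $\norm{x}/2$. Hence
$\norm{x}-1\leq\lambda\norm{x^I}\leq\norm{x}$. The bounds on $\norm{Y}$ follow
from \eqref{eq:g1}, since $\eta\norm{x}\geq3$.
\end{proof}

\subsection{Iteration over scales}

Both theorems use Proposition \ref{prop:rescale} with Lipschitz bound $2L$ and
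with the parameters
\[
\eta_n=\frac{2^{-n/(3d+3)}}{600\,d^2ML},\qquad n\geq0 .
\]
Put $\sigma_0=\sigma(\eta_0)$. Then $\sigma(\eta_n)=2^n\sigma_0$, and
$\sigma_0=M(600^4d^8M^3L^3)^{d+1}\leq r_0(L)$. Since $1-2^{-t}\geq t/2$ on
$[0,1]$, we have $\sum_n\eta_n\leq12d\eta_0\leq1/50$. Consequently
\begin{equation}\label{eq:sums}
\sum_n12dML\eta_n\leq\frac14,\qquad\prod_n(1-2\eta_n)\geq\frac12 .
\end{equation}
If each $\eta_n$ is used at most once, the Lipschitz constant and the drift
bound therefore each increase by at most $1/4$ in total. In both proofs below,
this keeps the Lipschitz constant below $2L$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Start with $v_0$ from Proposition \ref{prop:correct}. Obtain $v_{n+1}$ from
$v_n$ by Proposition \ref{prop:rescale}, with $\lambda=2$ and $\eta=\eta_n$. Put
$\alpha_0=2r$ and $\alpha_{n+1}=2\alpha_n/(1-2\eta_n)$, so that
$2^{n+1}r\leq\alpha_n\leq2^{n+2}r$. If $\alpha_{n+1}\leq\norm{x}\leq2^nR$, then
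$\norm{x}\geq2\sigma(\eta_n)$, and part (a) gives
$\alpha_n\leq\norm{Y}\leq2^{n-1}R$. By induction and \eqref{eq:sums}, every
$v_n$ is non-negative and $2L$-Lipschitz, vanishes at the origin, and satisfies
\begin{equation}\label{eq:shell}
\Delta v_n(x)\leq-\tfrac12\qquad\text{for}\quad
a_n:=2^{n+2}r\leq\norm{x}\leq b_n:=2^{n-1}R .
\end{equation}

It remains to join these functions. If $2a_n\leq\norm{x}\leq b_n/2$, the chain
needs at least $\norm{x}/(2M)$ steps to leave the shell in \eqref{eq:shell}.
Dynkin's formula and $v_n\geq0$ then give $v_n(x)\geq\norm{x}/(4M)$. We also
have $v_n(x)\leq2dL\norm{x}$ everywhere. Let $G=2^\gamma$ be the power of two in
$[8dML,16dML)$, so that $\gamma\geq3$ and $b_n/(2a_n)=R/(16r)\geq32G^3$. Put
\[
\xi_n(x)=\norm{x}/a_n,\qquad t_n(x)=4Mv_n(x)/a_n .
\]
The bounds on $v_n$ become
\begin{equation}\label{eq:compare}
t_n\leq G\xi_n\ \text{ everywhere},\qquad
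t_n\geq\xi_n\ \text{ when }2\leq\xi_n\leq32G^3 .
\end{equation}

Let $\phi(0)=0$, and let $\phi'$ be $0$ on $[0,4G]$, $1$ on $[8G,8G^3]$, $0$ on
$[16G^3,\infty)$, and linear in between. Then $\phi'$ is $1/(4G)$-Lipschitz.
Define
\[
V_n(x)=\frac{a_n}{4M}\times
\begin{cases}
\phi(t_n(x)),&\xi_n(x)\leq20G^3,\\
\phi(16G^3),&\text{otherwise},
\end{cases}
\qquad V=\frac3\gamma\sum_{n\geq0}V_n .
\]
At each state only finitely many terms are nonzero, and $V\geq0$.

Call $n$ \emph{active} at $x$ if $3\leq\xi_n(x)\leq17G^3$. Over $N(x)$, the
function $\xi_n$ differs from $\xi_n(x)$ by at most $1$. By \eqref{eq:compare},
$V_n$ is constant on $N(x)$ unless $n$ is active. If $n$ is active, the first
formula for $V_n$ holds throughout $N(x)$, so a unit step from $x$ changes $V_n$
by at most $2L$. At most $3\gamma+3\leq4\gamma$ indices are active. Hence $V$ is
$24L$-Lipschitz.

For active $n$, a Taylor expansion and \eqref{eq:shell} give
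\[
\Delta V_n(x)\leq-\tfrac12\phi'(t_n(x))
+\frac{4M}{a_n}\cdot\frac1{4G}\cdot\frac{(2ML)^2}2
\leq-\tfrac12\phi'(t_n(x))+\frac{M^2L}{4a_n}.
\]
The last terms sum over $n$ to at most $1/2$. Let $\norm{x}\geq R$. Then
$\xi_0(x)\geq8G^2$, so at least $\gamma$ indices $n$ satisfy
$8G\leq\xi_n(x)\leq8G^2$. These indices are active, and $\phi'(t_n(x))=1$ for
them by \eqref{eq:compare}. Therefore
\[
\Delta V(x)\leq\frac3\gamma\Big(-\frac\gamma2+\frac12\Big)\leq-1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Let $V$ be an $L$-Lipschitz Lyapunov function. Choose $m$ so large that
$2^{-m}V(0)\leq1$ and that $\Delta V(x)\leq-1$ for
$\norm{x}\geq\alpha_m:=2^{m+1}\sigma_0$. Put $v_m=V-V(0)$. For
$n=m-1,\dots,0$, obtain $v_n$ from $v_{n+1}$ by Proposition \ref{prop:rescale},
with $\lambda=\frac12$ and $\eta=\eta_n$, and put
$\alpha_n=\alpha_{n+1}/(2(1-2\eta_n))$.

We have $\alpha_n\geq2\sigma(\eta_n)$, so $\norm{x}\geq\alpha_n$ implies
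$\norm{Y}\geq\alpha_{n+1}$ in part (a). By \eqref{eq:sums},
$\alpha_0\leq4\sigma_0$, the function $v_0$ is $\frac54L$-Lipschitz with
$v_0(0)=0$, and $\Delta v_0(x)\leq-3/4$ for $\norm{x}\geq4\sigma_0$. Part (b)
gives
\[
\inf v_0\geq-2^{-m}V(0)-\sum_{n<m}2^{-n}\cdot2L\eta_n\cdot2^n\sigma_0
\geq-L\sigma_0 .
\]
Define
\[
v(x)=\tfrac43\min\big(v_0(x)+L\sigma_0,\ \tfrac32L|x|\big).
\]
This function is non-negative and $2L$-Lipschitz, and $v(0)=0$. If
$\norm{x}\geq4\sigma_0$, the first term attains the minimum at $x$, because
$v_0(x)\leq\frac54L|x|$. Hence $\Delta v(x)\leq\frac43\Delta v_0(x)\leq-1$
there. Finally, $4\sigma_0\leq4r_0(L)\leq r_0(2L)$.
\end{proof}

\end{document}
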